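\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathcal{P}(\Omega)}
\def\SW{\mathrm{SW}}

\begin{document}

\begin{center}
{\Large Continuity of Gaussian Processes on Distributions\\ and the Metric Entropy of the Sliced Wasserstein Space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study when a Gaussian process indexed by the probability measures on $[0,1]^d$, with a covariance built from optimal transport, has continuous paths. For the sliced Wasserstein kernel there is a critical dimension. The square exponential process is continuous for $d\le4$, whereas for $d\ge26$ every nonconstant Schoenberg covariance gives a process that is unbounded on every open set. The cause is the metric entropy of the sliced $2$-Wasserstein distance. Smooth perturbations of a density give the exponent $2d/(d+1)<2$, but we prove that the true exponent tends to $8/3$ as $d\to\infty$. Accordingly, $k^{-3/8}$ is the best power rate of approximation by $k$ atoms that holds in all dimensions. We also give the exact continuity thresholds for the kernels based on Sinkhorn potentials, Brenier potentials and Brenier maps.
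\end{abstract}

\section{Introduction}

\textbf{Context: Gaussian processes with distributional inputs.}
To put a Gaussian process (GP) prior on functions of a probability measure, one usually embeds the measures in a Hilbert space and applies a radial covariance there. Optimal transport (OT) supplies several embeddings: quantile functions on the line \cite{BGLV}, transport maps from a reference measure \cite{BSGLS}, Sinkhorn potentials \cite{BBGL}, and the quantile functions of all one-dimensional projections. The last one gives the sliced Wasserstein distance \cite{RPDB}. It is cheap to compute, and its kernels are used in classification, distribution regression and GP emulation \cite{KZR,MPC,CDGS}.

Positive definiteness only provides a family of Gaussian variables. To maximize the process, or to apply consistency results for sequential designs such as \cite{BBG}, one needs continuous paths. Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes \cite{BBGL} point out that little is known about this for OT kernels in several dimensions. They prove continuity for their Sinkhorn kernel on a class of densities, and the question remains for the unregularized kernels.

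\vskip .1in
\textbf{Context: the size of spaces of measures.}
Continuity is governed by metric entropy. If the logarithm of the covering number at radius $t$ is about $t^{-\alpha}$, then the square exponential GP is continuous for $\alpha<2$ and unbounded for $\alpha>2$. For the Wasserstein distance on $[0,1]^d$ the exponent is $d$ \cite{Kloeckner}. See \cite{IJ} for recent local estimates on the line.

Slicing is generally expected to remove this growth. On densities bounded above and below, the sliced distance is comparable to a Sobolev norm of order $-(d+1)/2$ \cite{PS}, which suggests $\alpha=2d/(d+1)<2$. Empirical measures of size $k$ converge at the rate $k^{-1/2}$ when the projections have no gaps, in a quantitative sense, although the worst case is $k^{-1/4}$ \cite{BL,MBW}. For arbitrary measures, the Wasserstein bound and the classical half-space discrepancy estimates \cite{BC} give $\alpha\le\min\{d,4d/(d+1)\}$. We know of no better bound, and this one does not decide continuity in any dimension $d\ge2$.

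\vskip .1in
\textbf{Contributions.}
{\bf 1)} We prove that the entropy exponent of the sliced $2$-Wasserstein distance lies between
\[
\frac{8d}{3d+4\log_2d+21}\qquad\text{and}\qquad\frac{8d}{3d+5}.
\]
Its limit is therefore $8/3$, and the Sobolev prediction is false in high dimension.
{\bf 2)} We deduce the optimal quantization exponent valid in all dimensions, which is $3/8$. For $d\ge26$, even optimally placed and weighted atoms cannot achieve the rate $k^{-1/2}$ uniformly.
{\bf 3)} We show that sliced Wasserstein GPs have a critical dimension $d_*$, with $5\le d_*\le26$. We do not determine its exact value.
{\bf 4)} We give the exact thresholds for the three other kernels; this part only needs classical entropy estimates. Among the four, only the Sinkhorn kernel gives a continuous process in every dimension.

\vskip .1in
\textbf{Outline.}
Section~\ref{s:def} introduces the distances and the kernels. Section~\ref{s:entropy} states the entropy bounds and explains where they come from. Section~\ref{s:GP} applies them to GPs. All proofs are in the Appendix.

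\section{Definitions and basic properties of transport kernels}\label{s:def}

\subsection{General definitions and notations}

Let $\Omega=[0,1]^d$, and let $\PP$ be the compact space of probability measures on $\Omega$ with the weak topology. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants depend only on $d$ unless stated otherwise. For a pseudometric $D$ and $O\subset\PP$, let $H(O,D,t)$ be the logarithm of the least number of $D$-balls of radius $t$ that cover $O$. We set $H(D,t)=H(\PP,D,t)$.

The Wasserstein distance of order $p$ is $\mathcal W_p$. Let $\mu,\nu$ be compactly supported probabilities on $\R$, with distribution functions $\Phi_\mu,\Phi_\nu$. Fubini's theorem applied to the quantile coupling gives (see \cite{BL})
\begin{equation}\label{eq:W2}
\mathcal W_2^2(\mu,\nu)=2\iint_{y<y'}\Big[(\Phi_\mu(y)-\Phi_\nu(y'))_++(\Phi_\nu(y)-\Phi_\mu(y'))_+\Big]dy\,dy'.
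\end{equation}
A \emph{gap} is an open interval $I$ with $\mu(I)=\nu(I)=0$. On a gap, $\Phi_\mu-\Phi_\nu$ equals a constant $\Delta_I$. By \eqref{eq:W2}, every family of disjoint gaps satisfies
\begin{equation}\label{eq:gap}
\mathcal W_2^2(\mu,\nu)\ge\sum_I|I|^2\,|\Delta_I|.
\end{equation}

\subsection{Four Hilbertian distances and their kernels}

Let $P_\theta$ be the image of $P$ under $x\mapsto\theta\cdot x$, and let $d\theta$ be the uniform probability on the sphere $\mathbb S^{d-1}$. The sliced Wasserstein distance is defined by
\[
\SW(P,Q)^2=\int\mathcal W_2^2(P_\theta,Q_\theta)\,d\theta .
\]
It is the $L^2$ distance between the families of quantile functions.

For $\epsilon>0$ and any reference measure $\mathcal U\in\PP$, let $g^P_\epsilon$ be the centered potential, on the side of $\mathcal U$, of the quadratic entropic OT problem between $P$ and $\mathcal U$. The distance of \cite{BBGL} is $D_\epsilon(P,Q)=\|g_\epsilon^P-g_\epsilon^Q\|_{L^2(\mathcal U)}$.

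Without regularization we take $\mathcal U$ uniform on $\Omega$. Let $\varphi^P$ be the centered convex function whose gradient pushes $\mathcal U$ to $P$, and put
\[
D_0(P,Q)=\|\varphi^P-\varphi^Q\|_{L^2(\mathcal U)},\qquad
D_\nabla(P,Q)=\|\nabla\varphi^P-\nabla\varphi^Q\|_{L^2(\mathcal U)}.
\]
All four distances are weakly continuous. This follows from $\SW\le\mathcal W_2$, from \cite[Proposition 3.2]{BBGL}, and from the stability of transport maps \cite[Corollary 5.23]{Villani} with the Poincar\'e inequality.

A \emph{profile} is a nonconstant function $F(t)=\int_0^\infty e^{-ut^2}d\nu(u)$, with $\nu$ a finite nonnegative measure. By Schoenberg's theorem, $F(D(P,Q))$ is positive definite for each distance $D$ above. Every profile satisfies $F(0)-F(t)\ge c_Ft^2$ near $0$, with $c_F>0$.

We say that $F$ has \emph{order} $\gamma\in(0,2]$ if $(F(0)-F(t))/t^\gamma$ is bounded above and away from zero near $0$. The square exponential profile and the Mat\'ern profiles of smoothness larger than one have order $2$. The profile $\exp(-t^\gamma)$ has order $\gamma$.

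\section{The metric entropy of the sliced Wasserstein space}\label{s:entropy}

\subsection{Approximation by finitely many atoms}

The first theorem makes no assumption on the measure.

\begin{theorem}\label{th:upper}
For every $d\ge1$, $P\in\PP$ and $k\ge2$, there is $P'\in\PP$ supported on at most $k$ points such that
\[
\SW(P,P')\lesssim k^{-\frac{3d+5}{8d}}\log^2k .
\]
Moreover, $H(\SW,t)\lesssim t^{-\frac{8d}{3d+5}}\log^4(1/t)$ for $0<t\le1/2$.
\end{theorem}

The difficulty is visible in \eqref{eq:gap}: across a gap, an error of mass is paid linearly rather than quadratically. The proof gives large weight to hyperplanes near which $P$ has little mass. The total weight $A(x)$ of the hyperplanes through $x$ is then small for $P$-typical $x$, and averaging over directions gives $A$ an additional $(d-1)/2$ derivatives in $L^2$.

We divide $P$ along the connected components of sublevel sets of polynomial approximations to $A$, as in Yomdin's proof of the quantitative Morse--Sard theorem \cite{YC}. We then draw one point in each piece, as in jittered sampling \cite{BC}. The same smoothing of the Radon transform underlies the high--low method in incidence geometry \cite{CPZ}.

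\subsection{A lower bound in high dimension}

For an integer $s\ge1$, define
\[
\alpha_{d,s}=\frac{4\big((2-2^{-s})d+s+1\big)}{3d+4s+17-12\cdot2^{-s}}.
\]

\begin{theorem}\label{th:lower}
Let $d\ge2$ and $s\ge1$. For every nonempty open set $O\subset\PP$,
\[
H(O,\SW,t)\ge t^{-\alpha_{d,s}+o(1)}\qquad\text{as }t\to0.
\]
\end{theorem}

The construction starts from a piece of lattice. Its projections have gaps in nearly rational directions, and these gaps separate the lattice in many independent ways. Such directions are too rare for a single lattice to be useful. We therefore use many small sheared lattices, each with its own set of good directions, and place them so that each is isolated from the others in its good directions.

The isolation comes from bending a larger lattice along a paraboloid. Suppose that a certain fractional part of the direction is known to precision $1/q$. Then a lattice of side $q$ has gaps, and the point lying at the edge of a gap determines that fractional part to precision $1/q^2$. This step is repeated $s$ times.

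Let $\underline\alpha(d)$ and $\overline\alpha(d)$ be the lower and upper limits of $\log H(\SW,t)/\log(1/t)$ as $t\to0$. The two theorems match as the dimension grows.

\begin{corollary}\label{cor:exponent}
For every $d\ge2$,
\[
\frac{8d}{3d+4\log_2d+21}\le\underline\alpha(d)\le\overline\alpha(d)\le\frac{8d}{3d+5},
\]
and $\underline\alpha(d)>2$ when $d\ge26$.

Call $\kappa>0$ admissible in dimension $d$ if, for all $k$, every $P\in\PP$ is within $\SW$-distance $Ck^{-\kappa}$ of a measure with at most $k$ atoms, where $C$ does not depend on $P$ or $k$. The largest exponent admissible in all dimensions is $3/8$. The exponent $1/2$ is not admissible for $d\ge26$.
\end{corollary}

\subsection{Comparison with the other distances}

The next bounds follow from the usual bump construction, from the entropy of smooth functions, and from Bronshtein's theorem \cite{Bronshtein}. We record them because bounds without logarithmic losses are needed in the critical cases.

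\begin{proposition}\label{prop:classical}
For all sufficiently small $t$,
\[
H(\SW,t)\gtrsim t^{-\frac{2d}{d+1}},\qquad H(D_\nabla,t)\gtrsim t^{-d},\qquad H(D_0,t)\asymp t^{-d/2}.
\]
For all $\epsilon,\eta>0$, we have $H(D_\epsilon,t)\le C_{d,\epsilon,\eta}\,t^{-\eta}$.
\end{proposition}

\section{Gaussian processes using transport kernels}\label{s:GP}

Let $Z$ be a centered GP on $\PP$ with covariance $F(D(P,Q))$. We call it \emph{continuous} if it has a version with almost surely continuous paths.

\subsection{A critical dimension for the sliced kernel}

\begin{theorem}\label{th:GP}
Let $D=\SW$.
\begin{enumerate}
\item Suppose that $F$ has order $\gamma$. Then $Z$ is continuous if $\gamma>8d/(3d+5)$, and is not continuous if $\gamma\le2d/(d+1)$.
\item Let $d\ge26$ and let $F$ be any profile. Every version of $Z$ is almost surely unbounded on every nonempty open subset of $\PP$. The same holds for the restriction of $Z$ to any fixed dense class, such as the smooth positive densities.
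\item There is an integer $d_*$ with $5\le d_*\le26$ such that, for every profile of order $2$, the process is continuous if and only if $d<d_*$.
\end{enumerate}
\end{theorem}

For images and three-dimensional point clouds, the square exponential, Mat\'ern $3/2$ and Mat\'ern $5/2$ sliced kernels therefore define priors on continuous functions. No density or connectedness assumption on the inputs is needed. The exponential sliced kernel never defines such a prior. For $d\ge26$, no choice of profile or length scale gives even a locally bounded function.

\subsection{Kernels based on a reference measure}

\begin{proposition}\label{prop:GP}
Let $F$ have order $\gamma$.
\begin{enumerate}
\item For $D=D_\epsilon$ with $\epsilon>0$, the process is continuous for all $d$, $\gamma$ and $\mathcal U$.
\item For $D=D_0$, it is continuous if and only if $\gamma>d/2$.
\item For $D=D_\nabla$, it is continuous if and only if $\gamma>d$.
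\end{enumerate}
\end{proposition}

The first item extends \cite[Proposition 4.1]{BBGL} to all of $\PP$. For profiles of order $2$, the results are summarized below.

\begin{center}
\begin{tabular}{l|c|c}
Embedding & Continuous & Not continuous\\ \hline
Brenier maps & $d=1$ & $d\ge2$\\
Brenier potentials & $d\le3$ & $d\ge4$\\
Sliced quantiles & $d<d_*$ & $d\ge d_*$\\
Sinkhorn potentials & all $d$ & never
\end{tabular}
\end{center}

\section{Conclusion}

Slicing keeps the entropy exponent of the space of measures bounded as the dimension grows. The limit is $8/3$, however, which exceeds the threshold $2$ for Gaussian processes. The excess is caused by gaps in projections and is not seen by linearization at a regular density. Two questions remain open: the value of $d_*$, and whether the exponent equals $2d/(d+1)$ in small dimensions $d\ge2$.

\appendix

\section{Proofs for Section~\ref{s:entropy}}

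\subsection{The upper bound}

The first lemma is a regularized form of the inequality bounding $\mathcal W_2^2$ by the integral of $(\Phi_\mu-\Phi_\nu)^2$ divided by the density of $\mu$ \cite{BL}. Its first step is a form of Rio's comparison between the Wasserstein and Zolotarev distances \cite{Rio}.

\begin{lemma}\label{lem:weight}
Let $0<\delta<1/2$ and $I=[-\sqrt d,\sqrt d]$. To each probability $\mu$ on $I$ one can associate, measurably, a smooth function $\omega_\mu\ge0$ supported in $[-3\sqrt d,3\sqrt d]$ such that
\[
\omega_\mu\lesssim\delta^{-2},\qquad|\omega_\mu''|\lesssim\delta^{-2}\log\frac1\delta,\qquad\int\omega_\mu\,d\mu\lesssim\log\frac1\delta,
\]
and such that every probability $\nu$ on $I$ satisfies
\[
\mathcal W_2^2(\mu,\nu)\lesssim\delta^2+\int(\Phi_\mu-\Phi_\nu)^2\,\omega_\mu\,dy .
\]
Each derivative of $\omega_\mu$ is bounded uniformly in $\mu$.
\end{lemma}

\begin{proof}
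Fix a smooth $\psi:\R\to[0,1]$, supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$. Let $r$ run over the integer powers of $2$ in $[\delta^2,\sqrt d]$, and set
\[
\omega_\mu(y)=\sum_r\ \sum_{c\in\frac r2\Z,\ |c|\le2\sqrt d}\ \frac{r^2\,\psi((y-c)/r)}{r\,\mu([c-r/2,c+r/2])+\delta^2}.
\]
The inner sum has $j$-th derivative at most $C_jr^{2-j}\delta^{-2}$ in absolute value. Its $\mu$-integral is at most $\sum_cr\lesssim1$. This proves the stated bounds on $\omega_\mu$. Keeping only the center nearest to $y$ shows that
\begin{equation}\label{eq:wlower}
\omega_\mu(y)\ge\frac{r^2}{r\,\mu([y-r,y+r])+\delta^2}\qquad\text{for all }y\in I\text{ and all }r.
\end{equation}

Let $(X,Y)$ be the quantile coupling of $(\mu,\nu)$, and write $W=\mathcal W_2(\mu,\nu)$. Since $X$ and $Y$ are nondecreasing functions of the same variable, the rule
\[
v\big((X+Y)/2\big)=(Y-X)/2
\]
defines a $1$-Lipschitz function. Extend it to a $1$-Lipschitz function on $\R$ with $|v|\le\sqrt d$. Then $\int_X^Yv\ge(Y-X)^2/4$ and $|v(X)|\le|Y-X|$. Taking expectations gives
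\begin{equation}\label{eq:v}
W^2\le4\int_Iv\,(\Phi_\mu-\Phi_\nu)\,dy,\qquad\int v^2d\mu\le W^2 .
\end{equation}

The disjoint sets $S_r=\{y\in I:2r<|v(y)|\le4r\}$ cover $I\cap\{|v|>4\delta^2\}$. If $y\in S_r$, then $r<|v|\le5r$ on $[y-r,y+r]$. By \eqref{eq:wlower} and Fubini's theorem,
\[
\sum_r\int_{S_r}\frac{v^2}{\omega_\mu}\,dy\lesssim\delta^2+\sum_rr^2\mu(r<|v|\le5r)\lesssim\delta^2+W^2 .
\]
The Cauchy--Schwarz inequality in \eqref{eq:v} now yields
\[
W^2\lesssim\delta^2+(\delta^2+W^2)^{1/2}\Big(\int(\Phi_\mu-\Phi_\nu)^2\omega_\mu\,dy\Big)^{1/2},
\]
and the result follows.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\omega(\theta,y)$ be measurable and supported in $|y|\le3\sqrt d$. Suppose that it is smooth in $y$, with each derivative bounded uniformly in $\theta$. Put $A(x)=\int\omega(\theta,\theta\cdot x)\,d\theta$. For any family of cubes $B$ of side $\rho$ with disjoint interiors, there are polynomials $p_B$ of degree at most $d+2$ such that the errors $e_B=\sup_B|A-p_B|$ satisfy
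\[
\sum_Be_B^2\lesssim\rho^3\iint|\partial_y^2\omega|^2\,dy\,d\theta .
\]
\end{lemma}

\begin{proof}
Let $\widehat\omega$ be the Fourier transform in $y$. Fourier inversion and polar coordinates show that $A$ has the integrable Fourier transform
\[
\widehat A(\lambda\theta)=c_d\,\lambda^{1-d}\big(\widehat\omega(\theta,\lambda)+\widehat\omega(-\theta,-\lambda)\big),\qquad\lambda>0 .
\]
With $\sigma=(d+3)/2$, this gives
\[
\int|\zeta|^{2\sigma}|\widehat A(\zeta)|^2d\zeta\lesssim\iint\lambda^4|\widehat\omega(\theta,\lambda)|^2d\lambda\,d\theta\asymp\iint|\partial_y^2\omega|^2 .
\]
The left side is comparable to the squared seminorm $|A|^2_{H^\sigma(\R^d)}$, in its Slobodeckij form if $\sigma$ is not an integer. That squared seminorm dominates $\sum_B|A|_{H^\sigma(B)}^2$.

Since $\sigma>d/2$, the Bramble--Hilbert lemma \cite{DS}, Sobolev embedding and scaling give a polynomial $p_B$ of degree less than $\sigma$ with $e_B\lesssim\rho^{\sigma-d/2}|A|_{H^\sigma(B)}$. Finally, $2\sigma-d=3$.
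\end{proof}

We also use the following fact from semialgebraic geometry \cite[Chapter 4]{YC}.

\medskip
\noindent\textbf{(SA)} \emph{Let $B\subset\R^d$ be a closed cube of side $\rho$, let $p$ be a polynomial of degree at most $d+2$, and let $\lambda\in\R$. The set $B\cap\{p\le\lambda\}$ has at most $C_d$ connected components. Any two points in one component are joined within it by a path of length at most $C_d\rho$.}
\medskip

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\ell$ be a small power of $2$, and set
\[
N=\ell^{-d},\qquad\delta^2=\ell^{5/4}N^{-3/4}=N^{-\frac{3d+5}{4d}} .
\]
Note that $\ell/N\le\delta^2$. We construct $P'$ with $O(N\log N)$ atoms and $\SW(P,P')^2\lesssim\delta^2\log N$. At a cost $O(N^{-2})$ in distance, we may assume that $P$ is supported on the centers of the dyadic cubes of side $N^{-2}$.

\emph{Step 1: blocks of small mass.}
Set aside the atoms of mass at least $1/N$; they will be kept unchanged. Visit the dyadic cubes of sides $2N^{-2},4N^{-2},\dots,\ell$, in this order. If a cube $B$ has side $\ell$, or its remaining mass is at least $1/N$, remove all its remaining mass and call it a block $P_B$.

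There are at most $2N$ blocks. Each has mass at most $2^d/N$, because every child of $B$ retained less than $1/N$. Write $\rho_B\le\ell$ for the side of $B$.

\emph{Step 2: the weight of separating hyperplanes.}
Put $\omega(\theta,\cdot)=\omega_{P_\theta}$, and define $A$ as in Lemma~\ref{lem:poly}. By Lemma~\ref{lem:weight},
\begin{equation}\label{eq:A}
0\le A\lesssim\delta^{-2},\qquad\int A\,dP\lesssim\log N .
\end{equation}
Apply Lemma~\ref{lem:poly} to the blocks of each side $\rho$, and then the Cauchy--Schwarz inequality. Summing over dyadic $\rho$ gives
\begin{equation}\label{eq:errors}
\sum_B\rho_Be_B\lesssim\sum_{\rho\le\ell}\rho^{5/2}N^{1/2}\delta^{-2}\log N\lesssim N^2\delta^2\log N .
\end{equation}
For $x,x'\in\Omega$, define
\[
\beta(x,x')=\iint\big|1_{\theta\cdot x\le y}-1_{\theta\cdot x'\le y}\big|\,\omega(\theta,y)\,dy\,d\theta .
\]
The projection of a path from $x$ to $x'$ covers the interval between $\theta\cdot x$ and $\theta\cdot x'$. Hence $\beta(x,x')$ is at most the arclength integral of $A$ along any such path.

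\emph{Step 3: cells.}
For a block $B$ and an integer $i\ge0$, let
\[
X_{B,i}=B\cap\{2^i\le1+A<2^{i+1}\},\qquad Y_{B,i}=B\cap\{p_B\le2^{i+1}+e_B\}.
\]
Then $X_{B,i}\subset Y_{B,i}$, and $A\le2^{i+1}+2e_B$ on $Y_{B,i}$. The cells of $B$ are the intersections of the sets $X_{B,i}$ with the components of the corresponding sets $Y_{B,i}$. By (SA) and \eqref{eq:A}, each block has $O(\log N)$ nonempty cells. Two points in the same cell satisfy
\begin{equation}\label{eq:beta}
\beta(x,x')\lesssim\rho_B\big(1+A(x)+e_B\big).
\end{equation}

\emph{Step 4: sampling.}
Let $P_C$ be the restriction of $P_B$ to its cell $C$. Replace each nonzero $P_C$ by one atom of the same mass, placed at a random point with law proportional to $P_C$, independently for different cells. Together with the atoms set aside, this defines $P'$.

We have $\E P'=P$. By independence, \eqref{eq:beta} and the bound on block masses,
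\begin{align*}
\E\iint(\Phi_{P_\theta}-\Phi_{P'_\theta})^2\,\omega\,dy\,d\theta
&=\frac12\sum_C\iint\beta\,dP_C\,dP_C\\
&\lesssim\frac\ell N\int(1+A)\,dP+\frac1{N^2}\sum_B\rho_Be_B .
\end{align*}
By \eqref{eq:A} and \eqref{eq:errors}, this is $O(\delta^2\log N)$. Lemma~\ref{lem:weight} shows that some realization satisfies $\SW(P,P')^2\lesssim\delta^2\log N$. Taking $N\asymp k/\log k$ proves the first assertion, which is trivial for bounded $k$.

\emph{Step 5: counting.}
Given a measure with at most $k$ atoms, round its locations to a grid of mesh $ct$ and its masses to a grid of mesh $ct^2/k$, keeping total mass one. For small $c$, this changes it by at most $t$ in $\mathcal W_2$. Therefore
\begin{equation}\label{eq:count}
H\big(\{\text{measures with at most $k$ atoms}\},\SW,t\big)\lesssim k\log(k/t).
\end{equation}
Use \eqref{eq:count} with $k\asymp N\log N$ and $t\asymp\delta\sqrt{\log N}$. Since $8d/(3d+5)<8/3$, the resulting bound $O(N\log^2N)$ proves the second assertion.
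\end{proof}

\subsection{The lower bound}

In this subsection constants may depend on $d$ and $s$. Put $m=d-1$, let $q$ be a large multiple of $8$, and set
\[
q_i=q^{2^i}\quad(0\le i\le s),\qquad n=q_s .
\]
Thus $q_{i+1}=q_i^2$ and $q_0\cdots q_{s-1}=n/q$. Let $\mathcal A_i=\{0,\dots,q_i/8-1\}^m$, and choose a prime $J_i\in[nq_i,2nq_i]$. Define lengths by
\[
R_0=\frac12,\qquad p_i=\frac{R_i}{8mnq_i},\qquad R_{i+1}=\frac{p_i}{16mq_i^2}.
\]

\textbf{The tree.}
We construct a tree with generations $0,\dots,s+1$. Each node $w$ has a position $x_w\in\R^m\times\R$. A node of generation $i\le s$ also has a center $c_w\in\R^m$ and a window
\[
V_w=\Big\{\phi\in\R^m:\ \|\phi-c_w\|_\infty\le\frac1{4mq_i}\Big\}.
\]
At the root, all coordinates of $x_w$ and $c_w$ equal $1/2$. A node $w$ of generation $i\le s$ has one child for each $(a,j)\in\mathcal A_i\times\{0,\dots,J_i-1\}$. The position of this child is
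\begin{equation}\label{eq:child}
x_w+p_i\Big(na,\ j-a\cdot c_w-\frac{|a|^2}{2mq_i^2}\Big).
\end{equation}
If $i<s$, its center is $c_w+a/(mq_i^2)$.

The window of a child is contained in that of its parent, so all windows lie in $(0,1)^m$. The displacement in \eqref{eq:child} has $\ell^1$ norm at most $4mnq_ip_i=R_i/2$, and $R_{i+1}\le R_i/2$. Hence all descendants of a node of generation $i$ lie within $\ell^1$ distance $R_i$ of it. In particular, all positions belong to $\Omega$.

We call the nodes of generation $s$ \emph{clusters}, and their children \emph{leaves}. The number $M$ of leaves and the last spacing $r=p_s$ satisfy
\begin{equation}\label{eq:sizes}
M\asymp\prod_{i=0}^s nq_i^{d}=n^{(2-2^{-s})d+s+1},\qquad
r\asymp n^{-2}\prod_{i<s}\frac1{nq_i^3}=n^{-s-5+3\cdot2^{-s}} .
\end{equation}

\textbf{The projections.}
For $\xi\in[0,1)^m$, let $\pi_\xi(x',x_d)=\xi\cdot x'+x_d$. This map is $1$-Lipschitz for the $\ell^1$ norm. Write
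\[
n\xi=b+\phi,\qquad b\in\{0,\dots,n-1\}^m,\quad\phi\in[0,1)^m .
\]
The point \eqref{eq:child} projects to
\begin{equation}\label{eq:proj}
\pi_\xi(x_w)+p_i\big(a\cdot b+j+f_a\big),\qquad f_a=a\cdot(\phi-c_w)-\frac{|a|^2}{2mq_i^2}.
\end{equation}
Here $a\cdot b+j$ is an integer. If $\phi\in V_w$, then $|f_a|\le1/32+1/128<1/16$.

\begin{lemma}[Isolation]\label{lem:isolation}
Let $w$ be a node of generation $i\le s$, and suppose that $\phi\in V_w$. For every $b$ and every other node $w'$ of generation $i$,
\[
|\pi_\xi(x_w)-\pi_\xi(x_{w'})|\ge4R_i .
\]
\end{lemma}

\begin{proof}
There is nothing to prove at the root. Suppose that the claim holds in generation $i<s$, and let $w,w'$ belong to generation $i+1$. The window of the parent of $w$ contains $\phi$. If the two parents differ, the distance in question is at least $4R_i-2R_i\ge4R_{i+1}$.

Suppose now that $w$ and $w'$ are the children $(a,j)$ and $(a',j')$ of one node, with center $c$. If $a=a'$, the distance is at least $p_i\ge4R_{i+1}$. Otherwise put $y=mq_i^2(\phi-c)$. The condition $\phi\in V_w$ says that $\|y-a\|_\infty\le1/4$. Consequently
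\[
\frac18\ge f_a-f_{a'}=\frac{|a'-y|^2-|a-y|^2}{2mq_i^2}\ge\frac1{4mq_i^2}.
\]
Thus $f_a-f_{a'}$ is at distance at least $1/(4mq_i^2)$ from $\Z$. By \eqref{eq:proj}, the two projections differ by at least $p_i/(4mq_i^2)=4R_{i+1}$.
\end{proof}

Write $J=J_s$ and label the leaves by $(w,a,j)$, where $w$ is a cluster, $a\in\mathcal A_s$ and $j\in\Z/J\Z$. For a real function $z$ on the leaves, define the discrete Radon transform
\[
Tz(w,b,\tau)=\sum_{a\in\mathcal A_s}z(w,a,\tau-a\cdot b),\qquad b\in\{0,\dots,n-1\}^m,\quad\tau\in\Z/J\Z .
\]
There are $8^mM$ triples $(w,b,\tau)$. Let $L(z)$ be the average of $|Tz|$ over them.

\begin{lemma}[Many distinguishable weights]\label{lem:code}
For large $q$, there is a family of at least $e^{cM}$ functions $z$ with values in $[-1,1]$, each of sum zero on every cluster, such that distinct members satisfy
\[
L(z-z')\gtrsim n^{m/2}/\sqrt{\log M}.
\]
\end{lemma}

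\begin{proof}
Call $u\in\Z/J\Z$ good if $\operatorname{dist}(uh/J,\Z)\ge2/n$ for all integers $1\le h<n/8$. Since $J\ge n^2$ is prime, at most $(n/8)(4J/n+1)\le2J/3$ frequencies are not good. The good set is symmetric and does not contain $0$.

Let $\mathcal E$ be the space of real functions whose discrete Fourier transform in $j$ is supported on good frequencies, for every $(w,a)$. Then $\dim\mathcal E\ge M/3$, and every element of $\mathcal E$ has sum zero on each cluster.

We use the Montgomery--Vaughan inequality \cite{MV}: if the real numbers $t_h$ are $\eta$-separated modulo $1$, then
\[
\bigg|\sum_{k=0}^{n-1}\Big|\sum_hc_he^{2\pi\mathrm ikt_h}\Big|^2-n\sum_h|c_h|^2\bigg|\le\frac1\eta\sum_h|c_h|^2 .
\]
For good $u$, the matrix $(e^{-2\pi\mathrm iukh/J})_{0\le k<n,\,0\le h<n/8}$ therefore has squared singular values in $[n/2,3n/2]$. At frequency $u$, the operator $T$ acts by the $m$-th tensor power of this matrix. Parseval's identity gives
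\begin{equation}\label{eq:frame}
\|Tz\|_2^2\asymp n^m\|z\|_2^2\qquad(z\in\mathcal E).
\end{equation}

Let $G$ be a standard Gaussian vector in $\mathcal E$. Each coordinate of $TG$ has variance at most $|\mathcal A_s|\le n^m$. By \eqref{eq:frame}, the average of these variances is at least $cn^m$. The average standard deviation is then at least $cn^{m/2}$, so $\E L(G)\gtrsim n^{m/2}$.

Again by \eqref{eq:frame}, $L$ is Lipschitz on $\mathcal E$ with constant $O(n^{m/2}M^{-1/2})$. If $G'$ is an independent copy of $G$, Gaussian concentration gives
\[
\mathbb P\big(L(G-G')\le c_1n^{m/2}\big)\le e^{-c_2M}
\]
for some $c_1,c_2>0$.

The event $\|G\|_\infty\le2\sqrt{\log M}$ has probability at least $1/2$. Draw $\lfloor e^{c_2M/3}\rfloor$ independent vectors conditioned on this event. Each pair fails the separation with probability at most $4e^{-c_2M}$, so with positive probability no pair fails. Divide the vectors by $2\sqrt{\log M}$.
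\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $z$ in the family of Lemma~\ref{lem:code}, let $P_z$ give mass $(1+z(w,a,j))/M$ to the leaf $(w,a,j)$. Fix distinct $z,z'$ in the family, and fix $\xi$. Consider a cluster $w$ with $\phi\in V_w$.

By \eqref{eq:proj}, its leaves project within $r/16$ of the points $\pi_\xi(x_w)+r\tau$, where $\tau=a\cdot b+j$ is an integer between $0$ and $3mn^2$. The intervals
\[
I_{w,\tau}=\pi_\xi(x_w)+r\,(\tau+\tfrac14,\ \tau+\tfrac34),\qquad0\le\tau\le3mn^2,
\]
contain none of these projections, and lie within $R_s=8mn^2r$ of $\pi_\xi(x_w)$. By Lemma~\ref{lem:isolation}, the leaves of any other cluster project entirely to the left, or entirely to the right, of all these intervals. The intervals are therefore gaps. Gaps belonging to different clusters whose windows contain $\phi$ are disjoint.

Every cluster has the same mass under $P_z$ and $P_{z'}$, so the other clusters contribute nothing to $\Delta_{I_{w,\tau}}$. Thus
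\[
M\Delta_{I_{w,\tau}}=\sum_{a\cdot b+j\le\tau}(z-z')(w,a,j).
\]
Take differences in $\tau$, and group the integers $\tau$ according to their residues modulo $J$. The triangle inequality gives
\[
\sum_{\tau\in\Z/J\Z}|T(z-z')(w,b,\tau)|\le2M\sum_{\tau=0}^{3mn^2}|\Delta_{I_{w,\tau}}| .
\]

For given $w$ and $b$, the set of $\xi$ with $n\xi-b\in V_w$ has volume comparable to $n^{-2m}$. The map $\xi\mapsto(\xi,1)/|(\xi,1)|$ has Jacobian comparable to one, and $|(\xi,1)|\asymp1$. Hence \eqref{eq:gap} yields
\begin{align*}
\SW(P_z,P_{z'})^2
&\gtrsim\int_{[0,1)^m}\mathcal W_2^2(\pi_\xi\sharp P_z,\pi_\xi\sharp P_{z'})\,d\xi\\
&\gtrsim\frac{r^2n^{-2m}}M\sum_{w,b,\tau}|T(z-z')(w,b,\tau)|
\ \gtrsim\ \frac{r^2n^{-3m/2}}{\sqrt{\log M}} .
\end{align*}
By \eqref{eq:sizes}, we have found $e^{cM}$ measures at mutual distances at least
\[
t_q=n^{-(3d+4s+17-12\cdot2^{-s})/4+o(1)},\qquad\text{with}\qquad M=t_q^{-\alpha_{d,s}+o(1)} .
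\]

It remains to place this family in $O$. Choose $P_0\in O$ with finitely many atoms, say $k$. For a small fixed $\eta>0$, all the measures $(1-\eta)P_0+\eta P_z$ belong to $O$. Each gap used above contains a subinterval of relative length $1/(k+1)$ that avoids the projected atoms of $P_0$. On this subinterval, the difference of distribution functions is the previous one multiplied by $\eta$. The separation is thus preserved up to a constant depending on $O$.

Finally, $\log t_{q+8}/\log t_q\to1$, so monotonicity of covering numbers gives the bound for all small $t$.
\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
The upper bound is Theorem~\ref{th:upper}. For $s=\lceil\log_2d\rceil$, the numerator of $\alpha_{d,s}$ is at least $8d$, and its denominator is at most $3d+4\log_2d+21$. For $s=4$,
\[
\alpha_{d,4}=\frac{31d+80}{12d+129},
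\]
which exceeds $2$ exactly when $7d>178$, that is, when $d\ge26$.

If $\kappa$ is admissible, then \eqref{eq:count} gives $\overline\alpha(d)\le1/\kappa$. This excludes $\kappa=1/2$ for $d\ge26$, and excludes each $\kappa>3/8$ for large $d$. The exponent $3/8$ is admissible by Theorem~\ref{th:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. Divide $\Omega$ into cubes $x_i+[0,\ell]^d$, with $1/\ell$ an integer. For $z\in\{0,1\}^{\ell^{-d}}$, put $f_z=\sum_iz_i\psi((\cdot-x_i)/\ell)$. By the Varshamov--Gilbert lemma, there are $\exp(c\ell^{-d})$ choices of $z$ whose differences $f=f_z-f_{z'}$ satisfy
\[
\|f\|_2\asymp1,\qquad\operatorname{Lip}(f)\lesssim\ell^{-1},\qquad\|f\|_{H^{(d+1)/2}}\lesssim\ell^{-(d+1)/2}.
\]

Consider the densities $1+f_z$. Testing against $f$ shows that their mutual distances satisfy $D_\nabla\ge\mathcal W_2\ge\mathcal W_1\gtrsim\ell$. Their projections have uniformly bounded densities, so \eqref{eq:W2} gives $\mathcal W_2^2(\mu,\nu)\gtrsim\int(\Phi_\mu-\Phi_\nu)^2$ for each pair of projections. Plancherel's theorem, polar coordinates and the Cauchy--Schwarz inequality then give
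\[
\SW^2\gtrsim\int\frac{|\widehat f(\zeta)|^2}{|\zeta|^{d+1}}\,d\zeta\gtrsim\frac{\|f\|_2^4}{\|f\|_{H^{(d+1)/2}}^2}\gtrsim\ell^{d+1}.
\]
This proves the first two bounds.

For small $c$, the function $|x|^2/2+c\ell^2f_z$ is convex. Its gradient is the identity near $\partial\Omega$. Each partial derivative is monotone along its own axis, so the gradient takes values in $\Omega$. After centering, these functions are Brenier potentials at mutual $L^2$ distances at least $c'\ell^2$. Conversely, uniformly bounded and uniformly Lipschitz convex functions on a cube have entropy $O(t^{-d/2})$ in the uniform norm \cite{Bronshtein}. This proves the third bound.

For $\epsilon>0$, the optimality conditions show that $|y|^2/2-g_\epsilon^P(y)$ has the form $\epsilon\log\int e^{x\cdot y/\epsilon}d\nu_P(x)$, with $\nu_P$ a positive measure on $\Omega$. Up to powers of $\epsilon$, its derivatives are cumulants of probabilities on $\Omega$. The centered potentials thus lie in a fixed ball of $C^k(\Omega)$, for every $k$. Such a ball has entropy $O(t^{-d/k})$ in the uniform norm.
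\end{proof}

\section{Proofs for Section~\ref{s:GP}}

The canonical pseudometric of $Z$ is $d_Z=\sqrt{2(F(0)-F(D))}$. If $F$ has order $\gamma$, it is comparable to $D^{\gamma/2}$. We use the following classical facts about a centered GP on a compact metric space with continuous $d_Z$; see \cite[Chapters 3, 11 and 12]{LT}.

\begin{enumerate}
\item[(G1)] If $\int_0^1\sqrt{H(d_Z,t)}\,dt<\infty$, then the process is continuous (Dudley).
\item[(G2)] If the process is continuous, then $t^2H(d_Z,t)\to0$ as $t\to0$ (Sudakov).
\item[(G3)] If $S$ is countable and $\sup_{t>0}t^2H(S,d_Z,t)=\infty$, then $\sup_S|Z|=\infty$ almost surely. This combines Sudakov's minoration with the zero--one law and the integrability of Gaussian suprema.
\item[(G4)] Two processes with comparable canonical pseudometrics are both continuous or both not continuous.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:GP}]
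The first item follows from (G1) with Theorem~\ref{th:upper}, and from (G2) with Proposition~\ref{prop:classical}.

For the second item, every profile satisfies $d_Z\ge c_F\SW$. Let $O$ be nonempty and open, and let $S$ be a countable dense subset of $O$, chosen within the given dense class. Up to a factor $2$ in the radius, $S$ and $O$ have the same covering numbers. Since $\alpha_{d,4}>2$, Theorem~\ref{th:lower} and (G3) show that $Z$ is almost surely unbounded on $S$. Apply this to every member of a countable base of $\PP$.

For the third item, (G4) shows that all profiles of order $2$ behave alike. On measures supported in the face $\{x_d=0\}$, the distance $\SW$ is a constant multiple of the sliced distance in dimension $d-1$. By (G4), continuity in dimension $d$ therefore implies continuity in dimension $d-1$. Continuity holds for $d\le4$, since then $8d/(3d+5)<2$, and it fails for $d=26$.
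\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:GP}]
The first two items follow from Proposition~\ref{prop:classical}, (G1) and (G2). So does the failure of continuity for $D_\nabla$ when $\gamma\le d$. If $\gamma>d$, then $d=1$ and $D_\nabla=\mathcal W_2=\SW$, so Theorem~\ref{th:GP} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBGL} F. Bachoc, L. B\'ethune, A. Gonz\'alez-Sanz and J.-M. Loubes. Gaussian processes on distributions based on regularized optimal transport. \emph{AISTATS}, 2023. arXiv:2210.06574.
\bibitem{BGLV} F. Bachoc, F. Gamboa, J.-M. Loubes and N. Venet. A Gaussian process regression model for distribution inputs. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{BSGLS} F. Bachoc, A. Suvorikova, D. Ginsbourger, J.-M. Loubes and V. Spokoiny. Gaussian processes with multidimensional distribution inputs via optimal transport and Hilbertian embedding. \emph{Electron. J. Stat.} 14, 2020.
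\bibitem{BC} J. Beck and W. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.
\bibitem{BBG} J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli} 25, 2019.
\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.
\bibitem{Bronshtein} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{CDGS} R. Carpintero Perez, S. Da Veiga, J. Garnier and B. Staber. Gaussian process regression with sliced Wasserstein Weisfeiler--Lehman graph kernels. \emph{AISTATS}, 2024.
\bibitem{CPZ} A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. \emph{Invent. Math.}, 2025.
\bibitem{DS} T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.
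\bibitem{IJ} C. J. Im and J. M. Jeon. Sharp local entropy bounds in the Wasserstein space. arXiv:2611.20685, 2026.
\bibitem{Kloeckner} B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. \emph{J. Topol. Anal.} 4, 2012.
\bibitem{KZR} S. Kolouri, Y. Zou and G. Rohde. Sliced Wasserstein kernels for probability distributions. \emph{CVPR}, 2016.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MBW} T. Manole, S. Balakrishnan and L. Wasserman. Minimax confidence intervals for the sliced Wasserstein distance. \emph{Electron. J. Stat.} 16, 2022.
\bibitem{MPC} D. Meunier, M. Pontil and C. Ciliberto. Distribution regression with sliced Wasserstein kernels. \emph{ICML}, 2022.
\bibitem{MV} H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.} (2) 8, 1974.
\bibitem{PS} S. Park and D. Slep\v{c}ev. Geometry and analytic properties of the sliced Wasserstein space. \emph{J. Funct. Anal.}, 2025.
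\bibitem{RPDB} J. Rabin, G. Peyr\'e, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. \emph{SSVM}, 2011.
\bibitem{Rio} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45, 2009.
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}

\end{document}
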